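# A Lipschitz Kurdyka–Łojasiewicz inequality for tame functions and convergence of randomized Armijo descent on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, on a compact set and near any level, a locally Lipschitz tame function satisfies an approximate Euler identity along vector fields whose Lipschitz constant depends only on the dimension. This strengthens the nonsmooth Kurdyka–Łojasiewicz inequality in every o-minimal structure. We deduce that Armijo descent on such a function, with suitably randomized directions and backtracking, converges almost surely with finite length to a single Clarke critical point. The method starts at a point of differentiability in a compact sublevel set and uses an almost everywhere nonsingular retraction, such as the exponential map. No strict model is required.

*Key words and phrases.* Riemannian manifolds, Clarke subdifferential, o-minimal structures, Lipschitz selections, random subspace descent.

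*AMS Subject Classifications:* 49J52, 65K05, 58C05, 03C64.

## 1. Introduction

This paper studies whether a line search method can converge to a single critical point of a nonsmooth function whose kinks are unrestricted. For smooth functions the theory has two ingredients besides the line search. The first is the angle condition, which asks that

$$\alpha_j=\frac{-\langle \operatorname{grad}f(x_j),d_j\rangle}{\|\operatorname{grad}f(x_j)\|\,\|d_j\|}$$

stay above a positive constant along the steps $d_j$. The second is the Kurdyka–Łojasiewicz (KL) inequality [13]. Together they bound the length of each step by the decrease of a reparametrized objective; see [1].

The KL inequality remains true for the Clarke subdifferential of a locally Lipschitz definable function [3]. However, a descent method may then converge to a point which is not critical [2, 17]. Noll [17] excluded this for subgradient-oriented methods by assuming that the standard model of $f$ is *strict*, that is,

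$$f(y)\le f(x)+f^\circ(x;y-x)+o(|y-x|)\qquad\text{as }x,y\to\bar x .$$

Hosseini [9] extended this result to Riemannian manifolds and verified the KL inequality for locally Lipschitz functions in analytic-geometric categories. Kanzow and Lehmann [11] recently treated a nonmonotone method for upper-$C^2$ functions on submanifolds. Strictness is a serious restriction, since it fails for $|x|$ at the origin.

Other methods dispense with it. Gradient sampling [4, 10] and derivative-free methods with random directions [8, 19] have stationary accumulation points for broad classes of Lipschitz functions, but those results do not give a single limit. Lai and Song [14] proved that bounded subgradient sequences with decreasing step sizes of order $1/j$ converge in polynomially bounded o-minimal structures; see also [5]. That method is not a descent method. The proof in [14] uses Lipschitz stratifications, which need not exist in other o-minimal structures [16].

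In this paper we first strengthen the KL inequality. Let $f$ be locally Lipschitz and tame, meaning definable in local charts. Fix a compact set, a level $a$ and $\varepsilon>0$. For every small $t>0$ we construct a vector field $W_t$ such that, on the part of that set where $|f-a|\le t$,

$$|\langle g,W_t(x)\rangle-(f(x)-a)|\le\varepsilon t\quad\text{for all }g\in\partial f(x),\qquad \|W_t\|\le t\psi(t),\qquad \|\nabla W_t\|\le C_n .$$

Here $\psi$ is integrable near zero and $C_n$ depends only on the dimension $n$ (Theorem 3.2). The first two estimates contain the KL inequality. The third allows us to move whole sets downhill without losing their volume. The proof combines Kurdyka's idea of following a worst-case definable curve [13] with the finiteness principle of Fefferman and Shvartsman [7]. Lipschitz selections in o-minimal structures have been studied for a different purpose in [18].

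We then remove the strict model by giving up the angle condition. We draw random descent directions which may be almost orthogonal to the gradient, and we backtrack by random factors. The vector fields show that the estimate normally supplied by the angle condition still holds in expectation. Under the assumptions in the abstract, the iterates converge almost surely to one critical point, and their total length has exponential tails (Theorem 4.6). For instance, with this line search, gradient descent within a uniformly random subspace of any dimension $1\le k\le n-1$ converges to a critical point. For $k=n$ it can fail on a convex piecewise linear function.

To our knowledge, the inequality and the convergence theorem are new even in $\mathbb R^n$. Unlike [9, 17], our proof of convergence to a single point needs tameness, and we do not claim it for every KL function. We obtain a polynomial rate in polynomially bounded structures, with an exponent that deteriorates with the dimension.

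## 2. Preliminaries

Let $M$ be a connected complete $n$-dimensional Riemannian manifold. We write $\|\cdot\|$ for its norm, $|\cdot|$ for the Euclidean norm, and $\nabla$ for the covariant derivative.

**Definition 2.1 (Retraction).** A retraction is a smooth map $R:TM\to M$ whose restrictions $R_x:T_xM\to M$ satisfy $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$. We put $\hat f_x=f\circ R_x$.

For a locally Lipschitz function $f$, we denote the Clarke subdifferential by $\partial f$ and the Clarke directional derivative by $f^\circ$; see [9]. A point $x$ is *critical* if $0\in\partial f(x)$. Subgradients transform like differentials under local diffeomorphisms, and $\operatorname{grad}f(x)\in\partial f(x)$ wherever $f$ is differentiable. If $\gamma$ is a $C^1$ curve, then $(f\circ\gamma)'\in\langle\partial f(\gamma),\gamma'\rangle$ almost everywhere.

**Definition 2.2 (Tame function).** A function $f:M\to\mathbb R$ is *tame* if every point has a smooth chart in which $f$ is definable in an o-minimal structure on the real field. It is *polynomially tame* if these structures can be chosen polynomially bounded.

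Every continuous $\mathcal C$-function in an analytic-geometric category $\mathcal C$ is tame, and every continuous subanalytic function is polynomially tame [6]. Neither the metric nor the retraction has to be definable. We use the monotonicity theorem and definable choice freely [6].

**Theorem 2.3** ([3, Corollary 9]). *Let $F$ be locally Lipschitz and definable on an open set $\Omega\subset\mathbb R^n$, and let $X\subset\Omega$ be compact and definable. Then $F$ takes finitely many values at its critical points in $X$. Moreover, $X$ has a finite partition into definable $C^1$ manifolds $S$ such that $F|_S$ is $C^1$ and $\langle g,v\rangle=D(F|_S)(x)v$ for $x\in S$, $g\in\partial F(x)$ and $v\in T_xS$.*

The graph of $\partial F$ is definable. A definable curve $x(t)$ in $X$ lies in a single piece $S$ for all small $t>0$, and then

$$(F\circ x)'(t)=\langle g,x'(t)\rangle\qquad\text{for all }g\in\partial F(x(t)).\tag{2.1}$$

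**Lemma 2.4.** *Let $h:(0,\eta)\to\mathbb R^m$ be bounded and definable. As $t\downarrow0$, the following hold.*

(a) *$|h'|$ is integrable near $0$, and $th'(t)\to0$.*

(b) *If $h(t)=O(t)$, then $th'(t)=h(t)+o(t)$.*

(c) *If $|h(t)|\ge\lambda t$ for some $\lambda>0$, then $t|h'(t)|\le(1+o(1))|h(t)|$.*

*Proof.* Near zero the coordinates of $h$ are $C^1$, monotone and bounded, so $|h'|$ is integrable. The definable function $t|h'|$ has a limit in $[0,\infty]$, which must therefore be zero. This proves (a), and (b) is (a) applied to $h/t$.

For (c), write $h=re$ with $r=|h|$. By (a), $te'\to0$. The function $tr'/r$ has a limit in $[-\infty,\infty]$. By l'Hôpital's rule this is also the limit of $\log r/\log t$, so it lies in $[0,1]$. ∎

**Theorem 2.5** (Fefferman–Shvartsman [7, Theorem 1.2]). *There is a constant $\gamma_n$ with the following property. Let $Z$ be a pseudometric space, and let $G(z)\subset\mathbb R^n$ be nonempty, compact and convex for each $z\in Z$. If $G$ has a $\lambda$-Lipschitz selection on every subset of at most $2^n$ points, then it has a $\gamma_n\lambda$-Lipschitz selection on $Z$.*

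## 3. A Lipschitz Kurdyka–Łojasiewicz inequality on Riemannian manifolds

A *KL weight* is a continuous, nonincreasing, integrable function $\psi:(0,\eta)\to[1,\infty)$, where $0<\eta<\infty$. Its primitive is a desingularizing function in the usual sense, and $t\psi(t)\le\int_0^t\psi\to0$ as $t\downarrow 0$.

We begin in a chart. In order to preserve the Armijo condition later, we need Euler's identity both for $F$ and for its nearby linearizations.

**Theorem 3.1.** *Let $F,\Omega,X$ be as in Theorem 2.3, and let $\varepsilon\in(0,1)$. There is a definable KL weight $\psi$ on an interval $(0,\eta)$ with the following property. For every $t\in(0,\eta)$ there is a smooth $2\gamma_n$-Lipschitz map $W_t:\mathbb R^n\to\mathbb R^n$ with $|W_t|\le t\psi(t)$ such that*

$$\big|\langle g,W_t(y)\rangle-F(x)-\langle g,y-x\rangle\big|\le\varepsilon t\tag{3.1}$$

*whenever*

$$x\in X,\quad |F(x)|\le t,\quad g\in\partial F(x),\quad|\langle g,y-x\rangle|\le t,\quad |y-x|\le1/\psi(t).\tag{3.2}$$

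*Proof.* Let $K\ge1$ bound the subgradients of $F$ on $X$, and put $N=2^n$. Let $Z_t$ be the set of triples $z=(x,g,y)$ which satisfy the first four conditions in (3.2) and $|y-x|\le1$. Write $e(z)=F(x)+\langle g,y-x\rangle$, so that $|e|\le2t$ on $Z_t$.

For $b\ge1$, call a tuple $(z_1,\dots,z_N)\in Z_t^N$ *$b$-good* if either $\max_i|y_i-x_i|>1/b$, or there are vectors $w_1,\dots,w_N$ such that, for all $i,k$,

$$|w_i|\le tb,\qquad |w_i-w_k|\le2|y_i-y_k|,\qquad|\langle g_i,w_i\rangle-e(z_i)|\le\varepsilon t/2.\tag{3.3}$$

A $b$-good tuple is $b'$-good for every $b'\ge b$.

*Step 1: definable curves of tuples.* Let $z(t)\in Z_t^N$ be a definable curve, and put

$$b(t)=1+\sum_i|y_i'(t)|+\frac4\varepsilon\sum_i|g_i'(t)|.$$

By Lemma 2.4(a), $b$ is integrable near zero. We claim that $z(t)$ is $b(t)$-good for all small $t$.

Write $e_i=e(z_i(t))$. By (2.1),

$$e_i'=\langle g_i,y_i'\rangle+\langle g_i',y_i-x_i\rangle .$$

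Lemma 2.4(b) gives $te_i'=e_i+o(t)$. We need only consider those $t$ for which $|y_i-x_i|\le1/b(t)$ for all $i$. For these,

$$|\langle g_i,ty_i'\rangle-e_i|\le\varepsilon t/4+o(t).\tag{3.4}$$

Call $i$ and $k$ equivalent if $y_i-y_k=o(t)$. Choose a representative of each class, and let $w_i=ty_{\pi(i)}'$, where $\pi(i)$ represents the class of $i$. By Lemma 2.4(b), $w_i=ty_i'+o(t)$. The first condition in (3.3) is clear, and the third follows from (3.4).

If $i$ and $k$ are equivalent, then $w_i=w_k$. Otherwise the definable function $|y_i-y_k|/t$ has a positive, possibly infinite, limit. Lemma 2.4(c) then gives

$$|w_i-w_k|\le t|y_i'-y_k'|+o(t)\le(1+o(1))|y_i-y_k|.$$

This proves the claim.

*Step 2: all tuples.* Define

$$B(t)=\inf\{b\ge1:\text{ every tuple in }Z_t^N\text{ is }b\text{-good}\}\in[1,\infty].$$

Since $N$ is fixed, $\tilde B(t)=\min\{B(t),1/t\}$ is definable. Suppose that it is not integrable near zero. Then $\tilde B(t)\to\infty$, and definable choice gives a curve $z(t)\in Z_t^N$ which is not $\tilde B(t)/2$-good. Step 1 implies $\tilde B(t)/2<b(t)$ for small $t$, a contradiction.

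Thus $\tilde B$ is integrable near zero. The definable set $\{t:B(t)\ge1/t\}$ therefore contains no interval $(0,\eta)$, so $B=\tilde B$ near zero. By the monotonicity theorem there is a definable KL weight $\psi>B$ on some interval $(0,\eta)$.

*Step 3: selection.* Fix $t\in(0,\eta)$. Let $Z$ be the set of triples satisfying (3.2), with the pseudometric $|y-\tilde y|$. If $Z$ is empty, take $W_t=0$. Otherwise put

$$G(z)=\{w:\ |w|\le t\psi(t),\ |\langle g,w\rangle-e(z)|\le\varepsilon t/2\}.$$

Every tuple in $Z^N$ is $\psi(t)$-good, and the first alternative in the definition is excluded. Hence the compact convex sets $G(z)$ are nonempty, and Theorem 2.5 applies with $\lambda=2$.

The resulting selection is $2\gamma_n$-Lipschitz for the pseudometric, so it is a function of $y$ alone. Extend it to $\mathbb R^n$ by Kirszbraun's theorem, and compose it with the projection onto the ball of radius $t\psi(t)$. Finally, convolve it with a smooth probability density supported in the ball of radius $\varepsilon t/(4\gamma_nK)$. This preserves both bounds and changes the map by at most $\varepsilon t/(2K)$, which gives (3.1). ∎

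The case $y=x$ has an intrinsic form. It says that a tame function is approximately self-similar under uniformly bi-Lipschitz maps.

**Theorem 3.2.** *Let $f:M\to\mathbb R$ be locally Lipschitz and tame. Let $L\subset M$ be compact, $a\in\mathbb R$ and $\varepsilon\in(0,1)$. There is a KL weight $\psi$ such that the following hold for all small $t>0$, with $C_n=8\gamma_n+1$.*

(a) *There is a smooth vector field $W_t$ on $M$ with $\|W_t\|\le t\psi(t)$, $\|\nabla W_t\|\le C_n$ and*

$$|\langle g,W_t(x)\rangle-(f(x)-a)|\le\varepsilon t\qquad\text{for }x\in L,\ |f(x)-a|\le t,\ g\in\partial f(x).$$

(b) *There is a $2^{C_n}$-bi-Lipschitz diffeomorphism $\Phi_t$ of $M$, moving each point by at most $t\psi(t)$, with*

$$\big|f(\Phi_t(x))-a-\tfrac12(f(x)-a)\big|\le\varepsilon t\qquad\text{for }x\in L,\ |f(x)-a|<t.$$

*Proof.* Let $L'$ be a compact neighborhood of $L$. Cover it by the interiors of finitely many closed coordinate balls near which $f$ is definable. After linear changes of coordinates, we can take these balls so small that the Riemannian and Euclidean norms differ by a factor of at most two. Choose smooth functions $\chi_i\ge0$ supported in these balls, with $\sum\chi_i\le1$ on $M$ and equality on $L'$.

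Apply Theorem 3.1 to $f-a$ in each chart, and set $W_t=\sum\chi_iW^i_t$. The estimate (3.1) with $y=x$ is preserved by convex combinations. We take for $\psi$ twice the maximum of the weights. The terms of $\nabla W_t$ that involve derivatives of the $\chi_i$ or Christoffel symbols are $O(t\psi(t))=o(1)$. The other terms have total norm at most $8\gamma_n$. This proves (a) on $L'$.

Let $\varphi_s$ be the flow of $-W_t$ and put $\Phi_t=\varphi_{\log2}$. Gronwall's inequality gives the bi-Lipschitz bound. For small $t$, orbits starting in $L$ stay in $L'$ up to time $\log2$. The function $m(s)=f(\varphi_s(x))-a$ satisfies $|m'+m|\le\varepsilon t$ almost everywhere as long as $|m|\le t$. Hence

$$|m(s)-e^{-s}m(0)|\le\varepsilon t(1-e^{-s}).$$

This estimate keeps $|m|<t$, so it holds up to time $\log 2$ and proves (b). ∎

**Remark 3.3.** Taking $t=|f(x)-a|$ in (a) gives $\psi(t)\operatorname{dist}(0,\partial f(x))\ge1-\varepsilon$. This is the KL inequality of [3] and [9, Theorem 3.5].

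Conversely, the KL inequality does not imply (a). Take a function on $\mathbb R$ vanishing at zero whose slopes alternate between $1$ and $2$, with kinks accumulating at zero. It has no critical points, so it satisfies the KL inequality. But (a) with $a=0$ fails at the kinks when $\varepsilon<1/3$.

The error $\varepsilon t$ cannot be removed, even for semialgebraic functions. Consider

$$F(x,y)=\min\{|y-x^2|+x^4,\ |y+x^2|+x^6\}.$$

For small $x>0$ we have $(4x^3,0)\in\partial F(x,x^2)$ and $(6x^5,0)\in\partial F(x,-x^2)$. An exact Euler field would have first components $x/4$ and $x/6$ at two points a distance $2x^2$ apart, so it could not be Lipschitz.

For the algorithm we transfer Theorem 3.1 to the tangent spaces.

**Proposition 3.4.** *Let $f,L,a,\varepsilon$ be as in Theorem 3.2, and let $R$ be a retraction. There is a KL weight on an interval $(0,\eta)$ with the following property. Let $x\in L$ satisfy $t=|f(x)-a|\in(0,\eta)$, and let $\psi$ denote the value of the weight at $t$. Then there is a smooth vector field $V$ on $\{d\in T_xM:\|d\|<1/\psi\}$ such that*

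(a) *$\|V\|\le\psi$ and $\|DV\|\le\psi^2$;*

(b) *$|\langle\xi,V(d)\rangle+1|\le\varepsilon$ whenever $\xi\in\partial\hat f_x(d)$ and $|\hat f_x(d)-f(x)|\le\psi^{-2}$;*

(c) *$|\langle g,V(d)\rangle+1|\le\varepsilon$ whenever $g\in\partial f(x)$ and $|\langle g,d\rangle|\le\psi^{-2}$.*

*If $f$ is polynomially tame, the weight can be taken to be $Ct^{-\theta}$ with $\theta\in[1/2,1)$.*

*Proof.* The assertions are preserved when the weight is increased. By compactness it therefore suffices to treat $x$ in a closed coordinate ball contained in the interior of a larger closed ball $X$, near which $F=f-a$ is definable. We identify $T_xM$ with $\mathbb R^n$ and regard subgradients as linear forms. Below, $C$ denotes constants independent of $x$, $d$ and the constant $H$ chosen later.

Put $y=R_x(d)$ and $A(d)=DR_x(d)$. For $d$ in a fixed neighborhood of zero we have

$$y\in X,\qquad|y-x-d|\le C|d|^2,\qquad|A(d)^{-1}-I|\le C|d|,$$

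and the derivative of $A^{-1}$ is bounded. Let $\psi_0$ and $W$ be given by Theorem 3.1 with $\varepsilon/4$ in place of $\varepsilon$. For small $t$ and a large constant $H$, define

$$\psi=H\big(\psi_0(t)+t^{-1/2}\big),\qquad V(d)=-\frac{A(d)^{-1}W_{2t}(y)}{F(x)}.$$

Then $\|V\|\le C\psi_0(t)$ and $\|DV\|\le C(1+t\psi_0(t))/t\le C/t$, which gives (a).

In (b) we have $\xi=h\circ A(d)$ with $h\in\partial F(y)$, and $|F(y)-F(x)|\le t/H^2$. Applying (3.1) at level $2t$ to the triple $(y,h,y)$ gives

$$|\langle\xi,V(d)\rangle+1|\le\varepsilon/2+H^{-2}.$$

In (c) we have $|\langle g,y-x\rangle|\le Ct/H^2$ and $|y-x|\le C/\psi\le1/\psi_0(2t)$. Thus (3.1) applies to $(x,g,y)$. Since also $|(A(d)^{-1}-I)W_{2t}(y)|\le Ct/H$, we obtain

$$|\langle g,V(d)\rangle+1|\le\varepsilon/2+C/H.$$

Both bounds are at most $\varepsilon$ for large $H$.

In a polynomially bounded structure, $\psi_0$ is asymptotic to a constant times a power of $t$ [15]. The exponent exceeds $-1$ because $\psi_0$ is integrable. This proves the last assertion. ∎

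## 4. Nonsmooth descent methods without a strict model

Fix an Armijo constant $c\in(0,1)$. At a point $x$ where $f$ is differentiable with $g=\operatorname{grad}f(x)\ne0$, write

$$q(d)=-\langle g,d\rangle,\qquad\delta(d)=f(x)-\hat f_x(d),\qquad\alpha(d)=\frac{q(d)}{\|g\|\,\|d\|}.$$

These are the predicted decrease, the actual decrease, and the cosine of the angle between $d$ and $-g$. The Armijo condition is $\delta(d)>c\,q(d)$.

Where $f$ is $C^1$, the subgradient-oriented directions of [9, Definition 4.1] satisfy $\alpha\ge\alpha_0$ for a fixed $\alpha_0>0$. The following variant of the example studied in [2] shows that no such method can handle all tame functions, whether or not it is randomized.

**Example 4.1.** On $\mathbb R^n$, $n\ge2$, let $R_x(d)=x+d$ and

$$f(x)=|x^1|+b\sum_{i\ge2}|x^i|,\qquad b=\frac{2}{c\alpha_0}.$$

Start at a point with $x^1>1$ and $b\sum_{i\ge2}|x^i|<1$. Consider any sequence of points of differentiability whose steps satisfy the Armijo condition and $\alpha\ge\alpha_0$. If its first $k$ steps have total length $\ell_k$, their total decrease is at least $2\ell_k$ and at most $\ell_k+1$. Hence $\ell_k\le1$. The sequence converges to a point with $x^1>0$, which is not critical.

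We must therefore allow arbitrarily small cosines.

**Definition 4.2 (Admissible density).** Fix $p\in(0,1)$ and $\beta\ge0$. A probability density $\rho$ with respect to surface measure on $\{u\in T_xM:\|u\|=1,\ \alpha(u)>0\}$ is *admissible* if

- $\rho(u)\ge p\,\alpha(u)^\beta$ for all $u$;
- $\rho(u)\le p^{-1}\alpha(u)^\beta$ whenever $\alpha(u)<p$.

**Example 4.3.** Let $\Pi$ be the orthogonal projection onto a uniformly random $k$-dimensional subspace of $T_xM$, with $1\le k\le n-1$. Then $u=-\Pi g/\|\Pi g\|$ is the direction of stochastic subspace descent [12]. Its law is invariant under orthogonal maps fixing $g$, and $\alpha(u)^2$ has the beta distribution with parameters $k/2$ and $(n-k)/2$. Comparison with the uniform case $k=1$ gives

$$\rho=C_{n,k}\,\alpha^{k-1}(1-\alpha^2)^{(1-k)/2}.$$

This is admissible with $\beta=k-1$ and $p=p(n,k)$.

If $\rho$ is admissible and $\rho'$ is any density supported in $\{\alpha\ge\alpha_0\}$, then $\lambda\rho+(1-\lambda)\rho'$ is admissible for every $\lambda\in(0,1]$, with $\min\{\lambda p,\alpha_0\}$ in place of $p$. Thus slightly perturbed subgradient-oriented directions may be used with any fixed probability less than one.

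---

**Algorithm 1.** Step finding by random backtracking; $x^+=\mathrm{Step}(x,u,\tau)$

1. **Input:** a point of differentiability $x$, a unit vector $u$ with $q(u)>0$, and $\tau>0$.
2. Set $r_0=\tau q(u)$.
3. For $i=1,2,\dots$, draw $r_i$ uniformly from $(0,r_{i-1})$, until $\delta(r_iu)>c\,q(r_iu)$.
4. **Output:** $x^+=R_x(su)$, where $s$ is the accepted length $r_i$.

---

**Algorithm 2.** Randomized Armijo descent

1. **Parameters:** $c,p\in(0,1)$, $\beta\ge0$ and $0<\tau_-\le\tau_+$.
2. **Initialize:** $j=1$ and a point of differentiability $x_1$.
3. Stop if $\operatorname{grad}f(x_j)=0$.
4. Draw $u_j$ from an admissible density, which may depend measurably on the past.
5. Choose $\tau_j\in[\tau_-,\tau_+]$ as a measurable function of the past and of $u_j$.
6. Set $x_{j+1}=\mathrm{Step}(x_j,u_j,\tau_j)$, increase $j$ and go to Step 3.

---

We make the following assumptions for the rest of the paper.

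- **(A1)** $f$ is locally Lipschitz, and $x_1$ lies in a compact sublevel set $L$ of $f$. We let $K$ bound the norms of the subgradients on $L$.
- **(A2)** For each $x\in L$, the map $DR_x(d)$ is invertible for almost every $d$ with $\|d\|<\tau_+K$.

Condition (A2) holds for the exponential map, since conjugate points along a geodesic are isolated. It also holds for analytic retractions, and for any retraction when $\tau_+$ is small enough.

Algorithm 1 terminates almost surely, since $r_i\to0$ and all sufficiently short steps are accepted. Each trial vector $r_iu$ has a density. By (A2) and Rademacher's theorem, all iterates are almost surely points of differentiability, so Algorithm 2 is well defined.

Let $s_j$ be the accepted length at iteration $j$, and put $\delta_j=f(x_j)-f(x_{j+1})$. If the algorithm stops, it does so at a critical point, and we continue the sequence as a constant with $s_j=0$. With $D=\max_Lf-\min_Lf$ and a constant $C$, we have

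$$s_j\le\tau_+K,\qquad s_j^2\le\frac{\tau_+}{c}\delta_j,\qquad\sum_j\delta_j\le D,\qquad\operatorname{dist}(x_j,x_{j+1})\le Cs_j.\tag{4.1}$$

In particular $s_j\to0$. We write $\mathcal F_j$ for the history before $u_j$ is drawn.

For the analysis, we imagine that Algorithm 1 continues to draw the $r_i$ after acceptance. Part (c) below is a Wolfe curvature condition in the mean. It adapts the device of sampling a gradient at a random point of a segment, used in [20].

**Lemma 4.4.** *Fix the input of Algorithm 1 and put $h(r)=\delta(ru)-c\,q(ru)$.*

(a) *For every Borel set $E$, we have $\mathbb E\sum_{i\ge1}r_i\mathbf 1_E(r_i)=\int_0^{r_0}\mathbf 1_E(r)\,dr$.*

(b) *For every $b>0$, we have $\mathbb E\sum_{i\ge1}r_i\mathbf 1\{h(r_i)>0,\ r_i<b\}\le2\,\mathbb E\min\{s,b\}$.*

(c) *If $0<b<r_0$ and $h(b)\le0$, then $\mathbb E[h'(s);\,s<b]=0$.*

*Proof.* The numbers $\log(r_0/r_i)$ are the arrival times of a Poisson process of rate one. This gives (a).

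In (b), the trials before acceptance contribute nothing, and the accepted trial contributes at most $\min\{s,b\}$. By (a) with $s$ in place of $r_0$, the later trials contribute at most $\min\{s,b\}$ in conditional expectation.

For (c), condition on the first $i-1$ trials and suppose that all were rejected. Put $b'=\min\{b,r_{i-1}\}$. Then $h(b')\le0$, because $b'$ is either $b$ or a rejected trial. Since $h$ is Lipschitz, the contribution of trial $i$ to the expectation is

$$\frac1{r_{i-1}}\int_0^{b'}h'\,\mathbf 1\{h>0\}\,dr=\frac{\max\{h(b'),0\}-\max\{h(0),0\}}{r_{i-1}}=0.$$

Summing over $i$ proves (c). ∎

The next theorem replaces the angle condition.

**Theorem 4.5.** *Suppose also that $f$ is tame, and let $a\in\mathbb R$. Take the KL weight of Proposition 3.4 with $\varepsilon=(1-c)/2$. There is $\nu>0$, depending only on $n,c,p,\beta,\tau_\pm$, with the following property.*

*Consider one iteration from a point $x\in L$ with $0<|f(x)-a|<\eta$, and let $\psi$ be the weight at $|f(x)-a|$. Call a step $d$* flat *if $\delta(d)\le\nu\|d\|/\psi$, and* steep *otherwise. Then, conditionally on the past, the accepted step satisfies*

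$$\mathbb E[s;\text{ flat}]\le\mathbb E[\min\{s,1/\psi\};\text{ steep}].\tag{4.2}$$

*In particular,*

$$\mathbb E\,s\le2\,\mathbb E[s;\text{ steep}]\le\frac{2\psi}{\nu}\,\mathbb E[f(x)-f(x^+)].\tag{4.3}$$

*Proof.* Put

$$A_\tau=\{d:\ \|d\|^2<\tau q(d),\ \delta(d)>c\,q(d)\}.$$

The accepted step belongs to $A_{\tau_+}$. Let $I$ be the set of flat vectors in $A_{\tau_+}$, and let $A'=A_{\tau_-}\cap\{\|d\|<1/\psi\}$. Choose $\nu$ so small that

$$\nu\le\frac{cp}4,\qquad\frac{\tau_+\nu}{c}\le\min\Big\{\frac13,\frac{\tau_-}{56}\Big\},\qquad 4C_1\nu\le p^2,\qquad\text{where }C_1=48e^n2^{n+\beta}.$$

Let $V$ be the field of Proposition 3.4. Parts (a) and (c) of that proposition at $d=0$ give $\|g\|\psi\ge1/2$. Hence every $d\in I$ satisfies

$$q(d)<\frac{\nu\|d\|}{c\psi},\qquad\|d\|\psi<\min\Big\{\frac13,\frac{\tau_-}{56}\Big\},\qquad\alpha(d)<p.\tag{4.4}$$

*Step 1: a volume estimate.* For the weight $w(d)=\alpha(d)^\beta\|d\|^{1-n}$, we claim that

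$$\int_Iw\le C_1\nu\int_{A'}w.\tag{4.5}$$

Let $r$ be an integer power of two for which $I_r=I\cap\{r\le\|d\|<2r\}$ is nonempty. Put $S=r/(2\psi)$, so that $S\psi^2\le1/6$. Let $\varphi_\sigma$ be the flow of $V$. For $d\in I_r$ and $0\le\sigma\le S$, the flow moves $d$ by at most $r/2$. It is therefore defined, and

$$r/2\le\|\varphi_\sigma(d)\|<5r/2<1/\psi.$$

Initially $0<\delta(d)\le4\nu S\le S$ and $0<q(d)\le4\nu S/c\le S$. As long as $|\delta|$ and $|q|$ are at most $\psi^{-2}$, Proposition 3.4 shows that their derivatives along the flow lie in $[1-\varepsilon,1+\varepsilon]\subset[1/2,3/2]$ almost everywhere. Since $5S/2<\psi^{-2}$, this remains true up to time $S$.

As $1-\varepsilon-c(1+\varepsilon)=(1-c)^2/2>0$, the flow preserves the Armijo condition. For $\sigma\in[S/2,S]$ we also have $q(\varphi_\sigma(d))\ge r/(8\psi)$, and therefore

$$\|\varphi_\sigma(d)\|^2<7r^2\le\tau_-q(\varphi_\sigma(d)).$$

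For these $\sigma$, the set $\varphi_\sigma(I_r)$ thus lies in $A'_r=A'\cap\{r/2\le\|d\|<4r\}$.

A given vector belongs to $\varphi_\sigma(I_r)$ only for a set of times of diameter at most $8\nu S$. Indeed, suppose that $\varphi_\sigma(d)=\varphi_{\sigma'}(d')$ with $d,d'\in I_r$ and $\sigma<\sigma'$. Then $d=\varphi_{\sigma'-\sigma}(d')$, so

$$(\sigma'-\sigma)/2\le\delta(d)-\delta(d')\le4\nu S.$$

Since $|\operatorname{div}V|\le n\psi^2$, Liouville's formula bounds the Jacobian of $\varphi_\sigma$ below by $e^{-n}$. Along the flow $q$ increases and the norm at most doubles, so $w(\varphi_\sigma(d))\ge2^{-n-\beta}w(d)$. A change of variables and Fubini's theorem now give

$$\frac S2\int_{I_r}w\le e^n2^{n+\beta}\int_{S/2}^S\Big(\int_{\varphi_\sigma(I_r)}w\Big)d\sigma\le8\nu S\,e^n2^{n+\beta}\int_{A_r'}w.$$

Each vector lies in at most three of the sets $A'_r$. Summing over $r$ proves (4.5).

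*Step 2: expectations.* By Lemma 4.4(a) and polar coordinates, every Borel set $E\subset\{q>0\}$ satisfies

$$\mathbb E\sum_{i\ge1}r_i\mathbf 1_E(r_iu)\le\int_E\rho(d/\|d\|)\,\|d\|^{1-n},$$

with equality if $E\subset A_{\tau_-}$. By (4.4), the upper bound on $\rho$ applies on $I$. The lower bound applies on $A'$. Using (4.5) and Lemma 4.4(b), we obtain

$$\mathbb E[s;\text{ flat}]\le\frac1p\int_Iw\le\frac{C_1\nu}{p^2}\,\mathbb E\sum_{i\ge1}r_i\mathbf 1_{A'}(r_iu)\le\frac12\,\mathbb E\min\{s,1/\psi\}.$$

Splitting the last expectation into flat and steep steps gives (4.2), and (4.3) follows. ∎

We can now prove the convergence theorem. Its first two parts correspond to the two parts of [9, Theorem 4.5].

**Theorem 4.6.** *Assume (A1) and (A2), and let $x_j$ be generated by Algorithm 2.*

(i) *Almost surely, every accumulation point of $x_j$ is critical.*

(ii) *If $f$ is tame, then $x_j$ converges almost surely to a single critical point $x^*$. Moreover, there is $C>0$ such that*

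$$\mathbb P\Big(\sum_j\operatorname{dist}(x_j,x_{j+1})>mC\Big)\le2^{-m}\qquad(m=1,2,\dots).$$

*The constant depends only on $M,R,f,L$ and the parameters of the algorithm.*

(iii) *If $f$ is polynomially tame, then there is a deterministic $\omega>0$ such that $\operatorname{dist}(x_j,x^*)=O(j^{-\omega})$ almost surely.*

*Proof.* **(i)** Let $\bar x\in L$ be noncritical, and work in a chart around it. There is a unit vector $e\in T_{\bar x}M$ with $f^\circ(\bar x;e)<0$. By upper semicontinuity, there are a neighborhood $U$ without critical points and constants $\mu,K_1>0$ such that $f$ is $K_1$-Lipschitz on $U$ in the chart and

$$\sigma(y):=-Df(y)e\in[\mu,K_1]$$

at all points of differentiability $y\in U$. Put $\gamma=(1-c)\mu/2$.

Choose a smaller neighborhood $U'$ of $\bar x$, a number $\bar r\in(0,\tau_-\mu/4)$, and spherical caps $E_x$ of fixed angular radius around $e/\|e\|_x$, such that

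$$R_x(ru)\in U,\qquad K_1\Big|\frac d{dr}R_x(ru)-e\Big|\le\frac\gamma3\tag{4.6}$$

for $x\in U'$, $u\in E_x$ and $0\le r\le2\bar r$. Let $G_j$ be the event that at least one of the following holds:

- $x_j\notin U'$;
- $s_j\ge\bar r$;
- $x_j\in U'$, $x_{j+1}\in U$ and $\sigma(x_{j+1})\le\sigma(x_j)-\gamma$.

We claim that $\mathbb P(G_j\mid\mathcal F_j)\ge\pi_0$ for a constant $\pi_0>0$.

Let $x=x_j\in U'$ and $u\in E_x$. By (4.6) at $r=0$, we have $|q(u)-\sigma(x)|\le\gamma/3$. Thus $q(u)\ge\mu/2$ and $\alpha(u)\ge\mu/(2K)$. By admissibility, the probability that $u_j\in E_x$ is bounded below. Fix such a direction, and note that $2\bar r<r_0\le\tau_+K$. Let $h$ be as in Lemma 4.4. On $[0,2\bar r]$ we have $|h'|\le K_2$ for a constant $K_2$.

If $h>0$ on $[\bar r,2\bar r]$, the first trial falls in this interval and is accepted with probability at least $\bar r/(\tau_+K)$.

Otherwise choose $b\in[\bar r,2\bar r]$ with $h(b)\le0$. The event $\{s\ge b\}$ is contained in $G_j$. Conditionally on $\{s<b\}$, the variable $h'(s)$ has mean zero by Lemma 4.4(c). It is therefore at most $\gamma/3$ with conditional probability at least $\gamma/(3K_2+\gamma)$. In that case (4.6) and the almost sure differentiability of $f$ at $x^+$ give

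$$\sigma(x^+)\le h'(s)+c\,q(u)+\gamma/3\le c\,\sigma(x)+\gamma\le\sigma(x)-\gamma.$$

This proves the claim.

Take an integer $m>K_1/\gamma$ and a neighborhood $U''$ of $\bar x$ with compact closure in $U'$. We have

$$\mathbb P(G_j\cap\dots\cap G_{j+m-1}\mid\mathcal F_j)\ge\pi_0^m.$$

Apply the conditional Borel–Cantelli lemma along each residue class modulo $m$. Almost surely, if $x_j$ visits $U''$ infinitely often, then infinitely many of these visits are followed by all of $G_j,\dots,G_{j+m-1}$. Since $s_j\to0$, after a late visit the next $m$ steps stay in $U'$ and are shorter than $\bar r$. Then $\sigma$ falls by at least $m\gamma>K_1$, which is impossible.

So $U''$ is almost surely visited only finitely often. Countably many such neighborhoods cover the noncritical points of $L$, and (i) follows.

**(ii)** Fix $a\in f(L)$, with $\eta,\psi,\nu$ as in Theorem 4.5. Put $t_j=|f(x_j)-a|$, and let $J$ be the set of iterations at which a step is taken and $0<t_j<\eta$. We first bound the total length of the steep steps in $J$ by a deterministic constant.

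If step $j\in J$ is steep and $\delta_j\le t_j/2$, then monotonicity of $\psi$ gives

$$s_j\le\frac{\psi(t_j)\delta_j}{\nu}\le\frac1\nu\int_{f(x_{j+1})}^{f(x_j)}\psi\Big(\frac{|v-a|}2\Big)dv.$$

These intervals of integration do not overlap. Such steps therefore have total length at most $4\nu^{-1}\int_0^\eta\psi$.

Now fix $m\ge0$, and consider the steps with $\delta_j>t_j/2$ and $2^{-m-1}D<\delta_j\le2^{-m}D$. Their initial values $f(x_j)$ lie in an interval of length $2^{2-m}D$ and are more than $2^{-m-1}D$ apart. So there are at most eight of them. By (4.1), all steps with $\delta_j>t_j/2$ have total length at most

$$8\sum_{m\ge0}\big(\tau_+2^{-m}D/c\big)^{1/2}.$$

By (4.3), $\mathbb E\sum_{j\in J}s_j$ is at most twice the sum of these two bounds. At most one step starts at the level $a$ itself. Finitely many intervals $(a-\eta,a+\eta)$ cover $f(L)$, so $\mathbb E\sum_js_j\le C_0$ for a constant $C_0$. Hence $x_j$ almost surely has finite length and converges. Its limit is critical by (i).

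The same argument gives $\mathbb E[\sum_{j\ge k}s_j\mid\mathcal F_k]\le C_0$ for every $k$, and therefore for stopping times $k$. Put $\Sigma=\sum_js_j$. For $\lambda\ge0$, stop at the first $k$ with $\sum_{j<k}s_j>\lambda$. This partial sum is at most $\lambda+\tau_+K$, so Markov's inequality yields

$$\mathbb P(\Sigma>\lambda+\tau_+K+2C_0)\le\tfrac12\,\mathbb P(\Sigma>\lambda).$$

Iterating and using (4.1) proves the tail bound.

**(iii)** By Theorem 2.3, $f(x^*)$ belongs to a finite deterministic set. Fix a value $a$ in this set and take $\psi(t)=Ct^{-\theta}$ with $\theta\in[1/2,1)$. Below, $\gtrsim$ hides positive constants independent of the iterate. We first show that, with $N=n+\beta+2$,

$$\mathbb E[\delta_j\mid\mathcal F_j]\gtrsim\psi(t_j)^{-N}\qquad\text{whenever }0<t_j<\eta.\tag{4.7}$$

Write $x=x_j$ and $\psi=\psi(t_j)$, and take $V$ from Proposition 3.4. Let $\hat K\ge1$ be a common Lipschitz constant of the functions $\hat f_x$, $x\in L$, on the unit balls. Put $\lambda=(1-c)^2/(16\hat K)$.

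Suppose that $\|d\|\le\lambda\psi^{-2}$ and $\|v-V(0)\|\le\lambda$. Then $|\delta(d)|\le\psi^{-2}$ and $\|v-V(d)\|\le2\lambda$. Consequently $q(v)\ge1/4$, and every $\xi\in\partial\hat f_x(d)$ satisfies

$$-\langle\xi,v\rangle-c\,q(v)\ge(1-c)^2/2-3\hat K\lambda>0.$$

So every trial of length at most $\lambda\psi^{-2}$ in the direction $u=v/\|v\|$ satisfies the Armijo condition. These directions have $q(u)\ge1/(8\psi)$ and fill a cap of angular radius at least $\lambda/\psi$. They are therefore drawn with probability $\gtrsim\psi^{1-n-\beta}$.

For such a direction, $b=\min\{\lambda,\tau_-/8\}\psi^{-2}$ is at most $r_0$, and the first trial below $b$ is uniform on $(0,b)$. With probability at least $1/2$ we thus have $s_j\ge b/2$, and hence $\delta_j\gtrsim\psi^{-3}$. This proves (4.7).

Let $N_m$ be the number of indices with $2^{-m}\le f(x_j)-a<\eta$. By (4.7) and (4.1), $\mathbb EN_m=O(2^{m\theta N})$.

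Let $\Sigma_m$ be the total length of the steps with $0<f(x_j)-a<2^{-m}$ and $f(x_{j+1})\ge a$. The steep ones have total length at most $\nu^{-1}\int_0^{2^{-m}}\psi$. We bound the flat ones by (4.2). At most one step crosses the level $a$, and it contributes at most $1/\psi(2^{-m})$ to the right-hand side of (4.2). Hence

$$\mathbb E\,\Sigma_m\le\frac2\nu\int_0^{2^{-m}}\psi+\frac1{\psi(2^{-m})}=O\big(2^{-m(1-\theta)}\big).$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$N_m\le2^{mN}\quad\text{and}\quad\Sigma_m\le2^{-m(1-\theta)/2}$$

for all large $m$. On the event $f(x^*)=a$, let $j_0$ be the first index with $f(x_{j_0})<a+\eta$. The length remaining after iteration $j_0+2^{mN}$ is then at most $\Sigma_m$. This gives the rate with $\omega=(1-\theta)/(2N)$. Taking the smallest exponent over the finitely many values $a$ completes the proof. ∎

## References

[1] P.-A. Absil, R. Mahony, B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

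[2] A. Asl, M. L. Overton, *Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions*, Optim. Methods Softw., 35 (2020), pp. 223–242.

[3] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., 18 (2007), pp. 556–572.

[4] J. V. Burke, A. S. Lewis, M. L. Overton, *A robust gradient sampling algorithm for nonsmooth, nonconvex optimization*, SIAM J. Optim., 15 (2005), pp. 751–779.

[5] E. Chzhen, S. Schechtman, *On convergence rates of subgradient descent on semialgebraic functions*, arXiv:2604.17060, 2026.

[6] L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[7] C. Fefferman, P. Shvartsman, *Sharp finiteness principles for Lipschitz selections*, Geom. Funct. Anal., 28 (2018), pp. 1641–1705.

[8] D. Greenstein, N. Hallak, *Achieving directional-stationarity from a single random direction step*, arXiv:2605.22045, 2026.

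[9] S. Hosseini, *Convergence of nonsmooth descent methods via Kurdyka–Łojasiewicz inequality on Riemannian manifolds*, INS Preprint No. 1523, Universität Bonn, 2015.

[10] S. Hosseini, A. Uschmajew, *A Riemannian gradient sampling algorithm for nonsmooth optimization on manifolds*, SIAM J. Optim., 27 (2017), pp. 173–189.

[11] C. Kanzow, L. Lehmann, *A nonmonotone descent method for optimization problems defined by upper-$\mathcal C^2$ functions over submanifolds*, arXiv:2605.26909, 2026.

[12] D. Kozak, S. Becker, A. Doostan, L. Tenorio, *A stochastic subspace approach to gradient-free optimization in high dimensions*, Comput. Optim. Appl., 79 (2021), pp. 339–368.

[13] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769–783.

[14] L. Lai, M. Song, *On the diameter of subgradient sequences in o-minimal structures*, arXiv:2511.06868, 2025.

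[15] C. Miller, *Exponentiation is hard to avoid*, Proc. Amer. Math. Soc., 122 (1994), pp. 257–259.

[16] N. Nguyen, G. Valette, *Lipschitz stratifications in o-minimal structures*, Ann. Sci. Éc. Norm. Supér., 49 (2016), pp. 399–421.

[17] D. Noll, *Convergence of non-smooth descent methods using the Kurdyka–Łojasiewicz inequality*, J. Optim. Theory Appl., 160 (2014), pp. 553–572.

[18] A. Parusiński, A. Rainer, *Definable Lipschitz selections for affine-set valued maps*, arXiv:2306.09155, 2023.

[19] E. S. Riis, M. J. Ehrhardt, G. R. W. Quispel, C.-B. Schönlieb, *A geometric integration approach to nonsmooth, nonconvex optimisation*, Found. Comput. Math., 22 (2022), pp. 1351–1394.

[20] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie, *Complexity of finding stationary points of nonconvex nonsmooth functions*, Proceedings of the 37th International Conference on Machine Learning, 2020.
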